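# A Nearly Quartic Lower Bound on the Worst-Case Mixing Time of the Jerrum–Sinclair–Vigoda Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical annealing algorithm for the permanent samples with a Markov chain on perfect and near-perfect matchings. Bezáková, Štefankovič, Vazirani and Vigoda bounded its relaxation time by $O(n^4)$ and expected the chain to mix faster than that. We show that, from a worst-case start, the exponent 4 cannot be lowered. For infinitely many $n$ we construct an $n\times n$ 0/1 matrix, and a perfect matching of its graph, from which the chain needs $n^{4-o(1)}$ steps to mix. The bound holds with exactly ideal hole weights and any positive non-edge activity up to $16^{-n}$, which includes the final activity $1/n!$ of the algorithm. We also show that the worst-case relaxation time, over weights within a factor 2 of ideal, is $\Theta(n^3)$. With such weights, $O(n^4\log n)$ steps therefore suffice from every perfect matching of the input graph.

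## 1 Introduction

Markov chain sampling is the main tool for approximating the permanent. The permanent of an $n\times n$ 0/1 matrix counts the perfect matchings of a bipartite graph $G$. Jerrum, Sinclair and Vigoda [6] estimate it with a chain on the perfect and near-perfect matchings of the complete bipartite graph. Each non-edge of $G$ has an activity $\hat\lambda$, which is lowered from $1$ to $1/n!$. Each pair of unmatched vertices, or *holes*, has a weight, and the *ideal* weights make all pairs equally likely.

The known bounds on the mixing time from a matching $M_0$ have the form

$$O\big(\tau_{\rm rel}\,\ln(1/\pi(M_0))\big),\tag{1}$$

where $\pi$ is the stationary distribution and $\tau_{\rm rel}$ is the relaxation time. The second factor is $O(n\log n)$ when $M_0$ is a perfect matching of $G$.

Bezáková, Štefankovič, Vazirani and Vigoda [1] proved $\tau_{\rm rel}=O(n^4)$. In their closing discussion they suggested that the true mixing time is smaller than this. Chen, Vigoda and Yang [4] obtained $O(n^3)$ for a relaxation time restricted to functions of the holes. Chen, Guo, Vigoda and Yang [3] multiplied the weight of every perfect matching by $n^2$ and proved $\tau_{\rm rel}=O(n^3\log n)$ for the resulting *boosted* chain. This gives mixing time $O(n^4\log^2n)$, a cost that their $\widetilde O(n^3)$ algorithm avoids by using a separate sampler.

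For many chains the second factor in (1) is an artifact of the proof. Our main result is that here it is needed almost in full. We treat the original and boosted chains together, by multiplying the weights of perfect matchings by a parameter $\beta\in[1,n^2]$.

**Theorem 1.** *There is a constant $C$ such that, for infinitely many $n$, some bipartite graph $G$ with $n$ vertices on each side has a perfect matching $M_0$ with the following property. For every $0<\hat\lambda\le16^{-n}$ and $1\le\beta\le n^2$, the chain with ideal weights started at $M_0$ is at variation distance $1-o(1)$ from $\pi$ throughout its first*
$$n^4\,2^{-C\sqrt{\log n}}$$
*steps.*

This range of $\hat\lambda$ covers the last $\Omega(n\log n)$ phases of the cooling schedule in [1]. On non-bipartite graphs the chain can be exponentially slow, as shown by Štefankovič, Vigoda and Wilmes [9]. For bipartite graphs we know of no earlier lower bound with exponent greater than 3.

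The slow mixing is not caused by a small spectral gap.

**Theorem 2.** *For all positive activities, all $1\le\beta\le n^2$, and all hole weights within a factor 2 of the ideal weights, $\tau_{\rm rel}\le288n^3$. For the cycle of length $2n$, with ideal weights and $0<\hat\lambda\le16^{-n}$, we have $\tau_{\rm rel}=\Omega(n^3)$.*

The upper bound removes the logarithm from the bound of [3] and includes the unboosted chain. Its proof is a short combination of ideas from [1, 3, 4]. By (1) and the two theorems, the worst-case mixing time from a perfect matching of the input graph is $O(n^4\log n)$, and the exponent is optimal.

Section 2 defines the chain. Section 3 constructs $G$ and estimates its ideal weights. Section 4 contains the lemmas on the motion of the holes, and Section 5 deduces Theorem 1 from them. Theorem 2 is proved in Section 6.

## 2 The Markov Chain

### 2.1 Preliminaries

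We call the two sides of the complete bipartite graph *rows* and *columns*. Every pair $(u,v)$ of a row and a column has an activity $\lambda(u,v)>0$. For an input graph $G$, it is $1$ on edges and $\hat\lambda$ on non-edges. The activity of a matching is the product over its pairs, and the activity of a set of matchings is the sum over its members.

The state space $\Omega$ is divided into $n^2+1$ *blocks*. One is the set $\mathcal P$ of perfect matchings. The others are the sets $\mathcal N(u,v)$ of matchings whose only holes are row $u$ and column $v$. The ideal weights are
$$w^*(u,v)=\lambda(\mathcal P)/\lambda(\mathcal N(u,v)).$$
Given hole weights $w$, put $w(M)=\lambda(M)w(u,v)$ on $\mathcal N(u,v)$ and $w(M)=\beta\lambda(M)$ on $\mathcal P$.

Let $\omega(M)$ be $\lambda(M)$ divided by the activity of the block of $M$. Then $\omega$ is a probability distribution on each block. Under the ideal weights, $w(M)/\lambda(\mathcal P)$ equals $\omega(M)$ for near-perfect $M$ and $\beta\omega(M)$ for perfect $M$.

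### 2.2 Transitions

In a *slide*, a hole *takes* a matched vertex on the other side, and the former partner of that vertex becomes the hole. An *addition* matches the two holes to each other. A *deletion* removes one pair from a perfect matching.

In one step, each slide is proposed with probability $1/(4n)$, and each addition or deletion with probability $\kappa/(4n)$. The lazy version of the chain in [1] has $\kappa=2$, and [3] uses $\kappa=1$. Our proofs allow either value. A proposal $M\to M'$ is accepted with probability $\min\{1,w(M')/w(M)\}$.

The chain is lazy and reversible with respect to $\pi\propto w$. Its relaxation time is the least $\tau$ such that $\mathrm{Var}_\pi f\le\tau\,\mathcal E(f)$ for all $f$, where $\mathcal E$ is the Dirichlet form. See [7, Chapters 12 and 13] for this characterization and for (1).

## 3 The Slow Instance

### 3.1 Intuition

We build $G$ from a digraph, so that a near-perfect matching corresponds to a directed path together with some cycles. Following the physics literature [8], we call it a *worm*. Under the ideal weights, the ends of a worm move freely along shortest paths.

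The digraph contains a *bowtie*, which can hold a worm for $n^{3-o(1)}$ steps. In equilibrium, a newly created worm rarely finds its center. Our starting matching, however, contains $n^{1-o(1)}$ very unlikely cycles. Opening one of them creates a worm that is far from being a shortest path. Such a worm can pass through a funnel that is closed to typical worms, and the funnel leads to the center of the bowtie.

The chain must remove the unlikely cycles in order to mix. On average it removes only $n^{o(1)}$ of them between consecutive stays in the bowtie.

### 3.2 Construction

Let $h$ be a large integer, and set
$$a=2^h,\qquad q=2a,\qquad m=a^h,\qquad \ell=10h,\qquad K=a-1 .$$
Asymptotic notation in Sections 3–5 refers to $h\to\infty$ and is uniform in $\hat\lambda$ and $\beta$.

We first define a digraph $D$, whose vertices we call *sites*. The parts below share no sites other than those specified.

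- **Cells.** There are $m$ cells. Each has sites $x,y,z$, joined by directed paths $x\to y$, $y\to z$ and $z\to x$ of length $2\ell$ each. These form the *ring* of the cell. The cell also has a *chord*, a directed path of length $\ell$ from $x$ to $z$. We write $x^+,z^+$ for the successors of $x,z$ on the ring.
- **Trees.** There are three trees. Each is directed toward its root, has all leaves at depth $h$, and has in-degrees at most $a$. The leaves of $T_1$ are the $m$ sites $z$. The leaves of $T_2$ are the $m$ sites $y$. The leaves of $T_3$ are the non-leaf sites of $T_1$, of which there are fewer than $m$.
- **Track.** This is a path $p_0\to\dots\to p_{4\ell}$. The roots of $T_1$ and $T_2$ have arcs to $p_0$. The root of $T_3$ has an arc to $p_\ell$.
- **Bowtie.** Its *stem* is a path $b_0\to\dots\to b_\ell$. There are $K$ *in-arms* leading into $b_0$ and $K$ *out-arms* leading out of $b_\ell$. Each arm is a directed path with $m$ sites of its own.

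Finally, add the arc $b_\ell\to p_{2\ell}$. Let $d(s,t)$ denote directed distance in $D$. We record two properties.

**(D1)** All in-degrees and out-degrees are at most $q/2$, and only $b_\ell$ has out-degree greater than 2. No arc enters a cell, or the bowtie, from outside. The only cycles are the two in each cell, of lengths $3\ell$ and $6\ell$. A path that meets the bowtie starts there and is the only path between its ends. All other paths have length at most $12\ell$.

**(D2)** If $d(s,t)<\infty$, there are at most $2h+3$ paths from $s$ to $t$, and the shortest is unique. From a non-leaf site of $T_1$, the shortest path to $p_i$ with $i\ge\ell$ enters $T_3$ immediately. From a site $s$ of a cell, the shortest path to a track site uses $T_2$ if $s$ is on the ring segment $(x,y]$, and uses $T_1$ otherwise.

Property (D1) is immediate. For (D2), the only choices of route are between chord and ring, between the two exits of a cell, and among at most $h+1$ ways to leave $T_1$. The chord is shorter than the ring route. Entering $T_3$ at once is strictly best, because its leaves have equal depth and $\ell>h$. As for the exits, $d(s,y)-d(s,z)$ is $-2\ell$ on $(x,y]$ and at least $\ell$ elsewhere in the cell. The route from $y$ through $T_2$ to $p_i$ is longer than the best route from $z$ through $T_1$ by $0$ if $i<\ell$, and by $\ell-1$ otherwise. This proves (D2).

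We now define $G$. Each site $s$ has an *outer* row $r_s$ and an outer column $c_s$. It also has *inner* rows $r_{s,i}$ and inner columns $c_{s,i}$, for $1\le i\le q$. The edges within the site are
$$(r_s,c_{s,i}),\qquad(r_{s,i},c_{s,i}),\qquad(r_{s,i},c_s)\qquad(1\le i\le q).$$
They form $q$ parallel paths of length three from $r_s$ to $c_s$. Each arc $s\to t$ of $D$ contributes the edge $(r_s,c_t)$, and a matching containing this edge *uses* the arc.

If $D$ has $N$ sites, then $m\le N\le2qm$ and $n=(q+1)N$. The graph $G$ has at most $3n$ edges, and
$$qm\le n=m\,2^{O(h)},\qquad h=\Theta(\sqrt{\log n}),\qquad (O(1)/q)^{\ell-1}\le n^{-9}.\tag{2}$$
Let $M_0$ be a perfect matching of $G$ that uses exactly the arcs of the $m$ rings.

### 3.3 Estimating the Ideal Weights

A matching of $G$ uses at most one arc into each site and at most one arc out of it. At each site,
$$\#\text{used out-arcs}-\#\text{used in-arcs}=\#\text{column holes}-\#\text{row holes}.\tag{3}$$
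In particular, a perfect matching of $G$ uses a set of disjoint cycles.

In a near-perfect matching we call the column hole $v$ the *tail* and the row hole $u$ the *head*. We write $s$ for the site of the tail and $t$ for the site of the head.

A *worm* is a near-perfect matching of $G$. By (3), it uses some cycles and a path from $s$ to $t$, which has length zero if $s=t$.

A *split state* is a near-perfect matching with $d(s,t)=\infty$ and exactly one non-edge $(r,c)$. To describe it, let $R$ be the set of sites reachable from $s$. Remove $(r,c)$ and sum (3) over $R$. No arc leaves $R$, so the left side is at most $0$. The right side is $1+[c\in R]-[r\in R]\ge0$. Hence $r$ lies in $R$, $c$ lies outside $R$, and no used arc enters $R$.

A split state therefore consists of two worms on complementary sets of sites, one with ends $v,r$ and one with ends $c,u$. We call their paths the tail's *piece* and the head's *piece*.

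Perfect matchings of $G$, worms and split states are called *regular*.

**Lemma 3.** *Let $Z(u,v)=q^{-N}\lambda(\mathcal N(u,v))$. Then:*

1. *$\lambda(\mathcal P)=(1+o(1))q^N$.*
2. *If $d(s,t)<\infty$, then $Z(u,v)=(1+o(1))q^{-d(s,t)-1}$, except that $Z(r_{s,i},c_{s,i})=1+o(1)$.*
3. *If $d(s,t)=\infty$, then $Z(u,v)=\Theta(\hat\lambda)$.*
4. *With probability $1-o(1)$, a sample from $\pi$ is regular and uses no cycle of $D$.*

*Proof.* We first count the regular matchings. Fix the used arcs and the holes, and complete the matching inside each site. A site with no hole and no used arc has $q$ completions. A site with holes $r_{s,i},c_{s,i}$ and no used arc has $q-1$. Every other feasible site has exactly one. A site containing both holes can lie on a used cycle only if the holes are $r_{s,i},c_{s,i}$.

The cycle-free perfect matchings thus number $q^N$. Apart from the stated exception, a path of length $k$ gives $q^{N-k-1}$ cycle-free worms with prescribed holes. By (D2), the paths that are not shortest contribute a fraction $O(h/q)$. Allowing cycles multiplies each count by at most $(1+O(q^{-3\ell}))^m=1+o(1)$.

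Let $q^Ng(u,v)$ be the number of worms with holes $u,v$. When $d(s,t)=\infty$, the description above shows that the number of split states with these holes is
$$(1+o(1))\,q^N\Big(\sum_r g(r,v)\Big)\Big(\sum_c g(u,c)\Big).$$
Both sums are $\Theta(1)$. Indeed, a site has $q+1$ rows and $q+1$ columns, and at most $(q/2)^k$ sites are at distance $k$ from a given site in either direction.

It remains to bound the irregular matchings. At most $8^nn^{2k}$ matchings have exactly $k$ non-edges. Suppose the regular matchings of a block have $k_0\in\{0,1\}$ non-edges. Their activity is at least $\hat\lambda^{k_0}$. The rest of the block has activity at most
$$2\cdot8^n(n^2\hat\lambda)^{k_0+1}=O(n^42^{-n})\,\hat\lambda^{k_0}.\tag{4}$$
All four statements follow. □

### 3.4 The Reduced Chain

A *jump* is a slide from a worm to a split state. By Lemma 3, each jump from a worm with holes $u,v$ is accepted with probability $\Theta(Z(u,v))$. In particular, all jumps from one worm have comparable probabilities.

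The *reduced chain* rejects all transitions to irregular states, and all jumps from worms with $d(s,t)\ge\ell$. Regular states have $\omega=\Omega(q^{-N})=\Omega(2^{-n})$, whereas irregular states have $\omega\le\hat\lambda$. Together with (2), this shows that the original chain makes such a transition from a regular state with probability $O(n^{-9})$ per step. The two chains can therefore be coupled to agree for $n^5$ steps with probability $1-o(1)$.

We work with the reduced chain through the end of Section 5. Its steps occur at the times of a Poisson process of rate $4n$, so that each slide is proposed at rate $1$.

**Transitions from worms.** Permuting the $q$ parallel paths of any site preserves the chain. Up to these symmetries, a worm with $s\ne t$ is determined by its arcs and by whether each hole is inner or outer. Apart from jumps, its head has the following transitions, with rates given by Lemma 3.

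- A *flip* keeps the head at its site. An outer head becomes inner at total rate $\Theta(q)$. An inner head becomes outer at rate $\Theta(1)$.
- In a *retraction*, an inner head takes $c_t$. The path loses its last arc and the head becomes outer. The retraction is *slow*, with rate $\Theta(1/q)$, if it decreases the distance from tail to head. Otherwise it is *fast*, with rate $\Theta(1)$.
- For each arc $t\to t'$, an outer head is matched to $c_{t'}$ at rate at most $2$. If $t'$ is on neither the path nor a used cycle, this is an *extension*, after which the head is inner at $t'$. An extension that increases the distance has rate $1$.

The tail behaves in the same way, with arcs reversed.

**Transitions from split states.** Only slides along edges of $G$ are allowed. An addition would give a perfect matching with a non-edge. A slide along a non-edge would either create a second non-edge, or replace $(r,c)$ and make $d(s,t)$ finite. By Lemma 3, each allowed slide has rate $\Theta(1)$. Flips and retractions are always allowed, since they preserve $d(s,t)=\infty$.

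## 4 Key Technical Lemmas

The first two lemmas let us prescribe $O(h)$ moves of the holes at a cost of $2^{-O(h)}$ in probability. We then use them to lead the worm into the bowtie, and show that it stays there.

### 4.1 Steering the Holes

For a worm with $s\ne t$, let $\Delta$ be the in-degree of $s$ plus the out-degree of $t$. A *move* is a retraction, or an extension that increases the distance. A move is *easy* if it is a fast retraction, or if $\Delta\le4$ and the retractions of both holes are slow.

**Lemma 4.** *Fix a worm with $s\neq t$ and a move $\sigma$. With probability $\Omega(1/q)$, the first transition other than a flip is either $\sigma$ or a jump. If $\sigma$ is easy, the probability is $\Omega(1)$.*

*Proof.* Jumps can only help, so we suppress them. Since $\Delta\le q$, the total rate is $O(q)$. Hence, with probability $\Omega(1)$, both holes become inner before anything but a flip occurs.

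From that state, divide the evolution into trials. A trial ends when the state recurs or a transition other than a flip occurs. Let $\rho$ be the sum of the two retraction rates. The expected time in a trial with both holes inner is $O(1)$, and the expected time with some hole outer is $O(1/q)$. A trial therefore ends in a transition other than a flip with probability $O(\rho+\Delta/q)$. It ends in $\sigma$ with probability $\Omega(1/q)$, and with probability $\Omega(1)$ if $\sigma$ is a fast retraction. Taking the ratio proves both claims. □

**Lemma 5.**

1. *Consider a split state whose pieces have length at most $15\ell$, and choose one piece. With probability $2^{-O(h)}$, the chain erases that piece and the non-edge, leaving a worm whose path is the other piece. Meanwhile the holes visit only sites of the two pieces.*
2. *Started at $M_0$, with probability $1-o(1)$ the chain has no piece longer than $15\ell$ during its first $n^5$ steps.*

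*Proof.* 1. An outer hole has at most $3q/2$ allowed slides, of which at least $q-1$ make it inner at the same site. An inner hole has at most two. So with probability $\Omega(1)$, both holes become inner and the chosen piece then retracts. Repeat this until the piece has length zero.

Say it is the head's piece, so that $u$ and $c$ now share a site $t$. If $(u,c)$ is not an edge, it is $(r_t,c_t)$ or $(r_{t,i},c_{t,j})$ with $i\ne j$. In both cases, one slide of the head within the site makes the head adjacent to $c$. The head then takes $c$, which removes the non-edge. Each of these last slides occurs next with probability $\Omega(1/q)$.

2. Just after a jump, one piece is the path of a worm with $d(s,t)<\ell$. The other has length zero or lies in a cell. By (D1), both have length at most $12\ell$. A longer piece meets the bowtie, and it can arise only through extensions and retractions by single arcs.

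Suppose such a piece exceeds length $15\ell$, and consider the $2\ell+2$ sites nearest its hole. At most one of them offers the hole more than one extension, namely $b_\ell$ for a head and $b_0$ for a tail. So, since the last jump, the hole has crossed a stretch of $\ell+1$ consecutive sites, each offering at most one extension.

On such a stretch, an inner hole retracts before flipping with probability $\Omega(1)$. An outer hole extends before flipping with probability $O(1/q)$. While the state remains split, these bounds hold whatever the other hole does. Each change of site is therefore an extension with conditional probability $O(1/q)$. By the gambler's ruin estimate and (2), a crossing begun at a given step succeeds with probability $(O(1)/q)^{\ell-1}\le n^{-9}$. A union bound over steps and holes finishes the proof. □

### 4.2 Reaching the Bowtie

A cell is *intact* until a hole first visits it, and *spoiled* afterwards. The ring of an intact cell is still used by the matching. Each transition spoils at most one cell.

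A *launch state* is a worm whose path runs around the ring of a cell from $z^+$ to $z$.

**Lemma 6.** *Suppose a hole lies in a cell and at least $m/2$ cells are intact. If the state is split, suppose its pieces have length at most $15\ell$. Then, with probability $2^{-O(h)}$, the chain reaches a launch state while spoiling at most one more cell.*

*Proof.* We first obtain a worm whose tail is in a cell. No arc enters a cell, so a path that ends in a cell lies entirely in it. Thus there is nothing to do if the state is a worm. If it is split, use Lemma 5(1) to keep a piece whose hole is in a cell.

Next we show that, with probability $2^{-O(h)}$, the worm shrinks until it either jumps or closes into a perfect matching. Its path avoids the bowtie and has length at most $12\ell$.

If the tail is at $x$, $y$ or $z$ and the first arc of the path stays in the cell, retract the tail once. Now, unless the path has length zero, either the tail's site has out-degree one or the first arc leaves the cell. In both cases, by (D2), the tail's retraction is slow for every later site of the path as head. Also $\Delta\le4$. So every retraction of the head is easy, and we apply Lemma 4 until $s=t$ or a jump occurs.

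When $s=t$, at most one slide within the site makes the holes adjacent, as in Lemma 5. This slide has rate $\Omega(1)$, and the subsequent addition has rate $\Omega(1/q)$. The transitions other than jumps have total rate $O(q)$. Thus the worm closes or jumps, without a hole first leaving the site, with probability $q^{-O(1)}$.

Suppose it closes. In every intact cell, the deletion of $(r_z,c_{z^+})$ is accepted with probability $1$, because $w^*(r_z,c_{z^+})=(1+o(1))q^{3\ell}>\beta$. So the next transition gives a launch state with probability at least $m/(2n)$.

Suppose instead that it jumps. There are at most $2n$ jumps, and their rates are comparable. For each intact cell, one of them has the head take $c_{z^+}$. So with probability $\Omega(m/n)$, the head's new piece runs around a ring from $z^+$ to $z$. Erasing the tail's piece by Lemma 5(1) then gives a launch state.

Since $m/n=2^{-O(h)}$, the lemma follows. □

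A worm is *spanning* if its tail is in an in-arm, its head is in an out-arm, and both holes are inner.

**Lemma 7.** *From a launch state, with probability $2^{-O(h)}$ the chain reaches a spanning worm without spoiling another cell.*

*Proof.* We prescribe the following $O(\ell)$ moves.

| Stage | Resting hole | Moving hole |
|---|---|---|
| 1 | tail at $z^+$ | head extends from $z$ through $T_1$ and $p_0$ to $p_1$ |
| 2 | head at $p_1$ | tail retracts to $x^+$ |
| 3 | tail at $x^+$ | head extends to $p_{4\ell}$ |
| 4 | head at $p_{4\ell}$ | tail retracts through $y$, $z$ and $T_1$ to $p_{2\ell}$ |
| 5 | head at $p_{4\ell}$ | tail extends through $b_\ell,\dots,b_0$ into an in-arm |
| 6 | tail in that in-arm | head retracts to $b_\ell$, then extends into an out-arm |

The distance from tail to head is at least $\ell$ throughout, so no jump is possible.

Every listed extension increases the distance. In Stage 1 this holds because the shortest route from $z^+$ to $p_1$ uses $T_1$. In Stage 3 it holds because the shortest route from $x^+$ to any track site uses $T_2$ and $p_0$. In Stages 5 and 6 the paths are unique.

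The resting hole is always at a site with in-degree and out-degree at most one, so its retraction is slow. Hence every listed retraction is easy, except possibly those at non-leaf sites of $T_1$, where $\Delta$ is large. But these retractions are fast, and so they are easy too. Indeed, through $T_3$ every non-leaf site of $T_1$ is at the same distance $h+1+3\ell$ from $p_{4\ell}$, while $p_0$ is at the larger distance $4\ell$.

Every listed extension is easy, with three exceptions: those of the head from $z$ and from $b_\ell$, and that of the tail from $b_0$. In all other cases $\Delta\le3$, and the end arc at the moving hole lies on the shortest path from tail to head.

By Lemma 4, all the moves occur in order with probability $2^{-O(\ell)}q^{-3}$. Both holes then become inner with probability $\Omega(1)$. □

### 4.3 Staying in the Bowtie

Spanning worms fill $K^2$ two-dimensional grids, one for each pair of arms. To become short, a worm must pass through one of only $O(K)$ other two-dimensional regions. The next lemma exploits this imbalance.

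**Lemma 8.** *From a spanning worm, with probability $1-o(1)$ no cell is spoiled during the next $qm^2$ units of time.*

*Proof.* Fix the used cycles. Let $X$ be the set of worms with these cycles whose path starts in the bowtie and has length at least $\ell$, taken up to the symmetries within sites. Let $A\subset X$ consist of those whose path has length exactly $\ell$ or begins with the arc $b_\ell\to p_{2\ell}$. The chain cannot leave $X$ before the hitting time $\tau$ of $A$.

The chain restricted to $X$ is reversible. Given a path of length $k$ and the two holes, the number of matchings is proportional to $q^{-k}$, and the weight of each is proportional to $(1+o(1))q^k$. We may therefore normalize the reversible measure $\nu$ so that a state with $j$ inner holes has mass $\Theta(q^{j-1})$.

Define the conductance of a transition as mass times rate, and call two paths *adjacent* if they differ by one end arc. Each path has total mass $\Theta(q)$. The total conductance between adjacent paths is $\Theta(1)$.

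Let $\mathcal E_X$ be the Dirichlet form with these conductances, and let $\varphi(\xi)=\mathbf E_\xi\,e^{-\tau/(qm^2)}$. Off $A$, the generator maps $\varphi$ to $\varphi/(qm^2)$. Hence $\varphi$ minimizes
$$J(f)=\mathcal E_X(f)+\frac1{qm^2}\sum_{\xi\in X}\nu(\xi)f(\xi)^2$$
among functions equal to $1$ on $A$.

To bound the minimum, define a function $f$ of the path as follows.

- If the path properly contains the stem, let $f=0$.
- Otherwise, if it meets an arm, let $f=\min\{1,(i'+\ell)/i\}$. Here $i$ and $i'$ are the distances of its far and near ends from the stem, with $i'=0$ if it meets the stem.
- In all remaining cases, let $f=1$.

Then $f=1$ on $A$. For each arm and each $i$, there are at most $i+\ell$ paths of the second kind. Each has at most four adjacent paths of that kind, on which $f$ differs by $O(1/i)$. These pairs contribute
$$O\Big(K\sum_{i\le m}\frac{i+\ell}{i^2}\Big)=O\big(K(\log m+\ell)\big)$$
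to $\mathcal E_X(f)$.

A path of the second kind is adjacent to one of the first kind only if it lacks exactly one arc of the stem. These pairs contribute $O(K\sum_i\min\{1,\ell/i\}^2)=O(K\ell)$. There are $O(K+\ell)$ adjacent pairs of the first and third kinds. Adjacent paths of the second and third kinds both have $f=1$. Finally, $f$ is supported on $O(Km^2)$ paths, so the second term of $J(f)$ is $O(K)$. Since $\ell=O(\log m)$,
$$J(\varphi)\le J(f)=O(K\log m).\tag{5}$$

By the symmetry among arms, the value of $\varphi$ at a spanning worm is a function $\psi(i,j)$ of the distances $1\le i,j\le m$ of its holes from the stem. Spanning worms with adjacent paths are joined by a flip followed by an extension. Both transitions have conductance $\Omega(1)$, and different pairs use different transitions. Summing over the $K^2$ pairs of arms gives
$$J(\varphi)\ge\Omega(K^2)\Big(\sum_{e}(\nabla_e\psi)^2+\frac1{m^2}\sum_{i,j}\psi(i,j)^2\Big),$$
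where $e$ runs over the edges of the $m\times m$ grid.

By (5), both terms in parentheses are $O((\log m)/K)$. In particular $\psi^2=O((\log m)/K)$ at some point. The effective resistance between any two points of the grid is $O(\log m)$ [2]. So the squared difference of any two values of $\psi$ is $O(\log m)\sum_e(\nabla_e\psi)^2$. It follows that, everywhere,
$$\psi^2=O\big((\log m)^2/K\big)=O(h^42^{-h}).$$
From a spanning worm we conclude that $\Pr(\tau\le qm^2)\le e\,\psi=o(1)$. □

## 5 Bounding the Mixing Time: Proof of Theorem 1

Start the reduced chain at $M_0$, and let $\theta_k$ be the time at which the $k$-th cell is spoiled. At that moment a hole lies in a cell. Suppose $k\le m/2$ and no piece longer than $15\ell$ is present. Applying Lemmas 6, 7 and 8 in turn, we find that, conditionally on the past,
$$\theta_{k+2}\ge\theta_k+qm^2\tag{6}$$
with probability at least some $p=2^{-O(h)}$.

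Call an index $k\in\{2,4,\dots,m/2\}$ *good* if (6) holds, or $\theta_k=\infty$, or a piece longer than $15\ell$ is present at time $\theta_k$. Whether $k$ is good is determined by time $\theta_{k+2}$. The number of good indices therefore dominates a binomial variable with parameters $m/4$ and $p$. Since $pm\to\infty$, it is at least $pm/8$ with probability $1-o(1)$.

Put $t_0=pqm^3/8$. With probability $1-o(1)$, the number of steps made by time $t_0$ lies between $2nt_0$ and $n^5$. By Lemma 5(2), with probability $1-o(1)$ no piece longer than $15\ell$ appears by then. On these events, $\theta_{m/2+2}\ge t_0$.

We now return to the original chain through the coupling of Section 3.4. With probability $1-o(1)$, its matching uses an entire ring at each of its first $2nt_0$ steps. By Lemma 3(4), the matchings that use a ring have stationary probability $o(1)$. Finally, (2) gives
$$2nt_0=n^4\,2^{-O(h)}=n^4\,2^{-O(\sqrt{\log n})}.$$
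This proves Theorem 1. □

## 6 Bounding the Relaxation Time: Proof of Theorem 2

We now allow arbitrary positive activities. Following [4], we compare a near-perfect block with $\mathcal P$ by switching only an augmenting path. Following [3], we switch an alternating cycle from a random starting edge.

The combinatorial input is the inequality
$$\lambda(x,v)\,\lambda(\mathcal N(u,v))\,\lambda(\mathcal N(x,z))\le2\,\lambda(\mathcal N(u,z))\,\lambda(\mathcal P)\tag{7}$$
for rows $x\ne u$ and columns $v,z$. For $v\ne z$, the left side is one term of the sum bounded in [1, Lemma 10(2)]. For $v=z$, it follows from $\lambda(x,z)\lambda(\mathcal N(x,z))\le\lambda(\mathcal P)$.

Fix $f:\Omega\to\mathbb R$, and put
$$Q=\sum_{\{M,M'\}}\min\{\omega(M),\omega(M')\}\,(f(M)-f(M'))^2,$$
where the sum is over pairs joined by a transition. Let $Q_u$ be the part coming from additions and column-hole slides made with row hole $u$. Then $\sum_uQ_u\le Q$.

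For $I\in\mathcal N(u,z)$ and $F\in\mathcal P$, the symmetric difference $I\oplus F$ contains a path from $z$ to $u$. Slide the column hole along this path and finish with an addition. This gives a sequence $\gamma(I,F)$ of at most $n$ transitions, ending at a perfect matching $I'$. Let $S(I,F)$ be the sum of the squared increments of $f$ along $\gamma(I,F)$.

**Lemma 9.** *Draw $I\in\mathcal N(u,z)$ and $F\in\mathcal P$ independently according to $\omega$. Then $I'$ has the same law as $F$, and $\mathbf E\,S(I,F)\le4Q_u$.*

*Proof.* Exchanging the edges of $I$ and $F$ along the path is an involution on pairs in $\mathcal N(u,z)\times\mathcal P$. It preserves the product of the activities, and the perfect matching in the new pair is $I'$. This proves the first claim.

Suppose $\gamma(I,F)$ contains the slide from $M\in\mathcal N(u,v)$ to $M'=M+(x,v)-(x,v')$. The multiset $I+F-M-(x,v)$ is then a matching in $\mathcal N(x,z)$. Together with the slide, it determines $(I,F)$: the path alternates starting with an edge of $F$, and off the path $I$ agrees with $M$. So the slide is used with probability at most
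$$\frac{\lambda(M)\lambda(x,v)\lambda(\mathcal N(x,z))}{\lambda(\mathcal N(u,z))\lambda(\mathcal P)}\le2\omega(M),$$
by (7). Since $\lambda(M)\lambda(x,v)=\lambda(M')\lambda(x,v')$, the same quantity is at most $2\omega(M')$.

An addition $M\to M'$ is used with probability at most $\Pr(I'=M')=\omega(M')\le\omega(M)$. Summing over both orientations of every transition proves the second claim. □

**Lemma 10.** *The variance of $f$ on $\mathcal P$ under $\omega$ is at most $4Q$.*

*Proof.* Draw $I,F\in\mathcal P$ independently according to $\omega$. Given $I+F$, the matching $I$ is uniform on a cube with one coordinate for each cycle $C$ of $I\oplus F$, and $F$ is its antipode. Enflo's inequality [5] gives
$$\mathbf E\,(f(I)-f(F))^2\le\mathbf E\sum_C(f(I)-f(I\oplus C))^2.$$
(In Fourier terms, the two sides on each cube are $4\sum_{|U|\text{ odd}}\hat f(U)^2$ and $4\sum_U|U|\hat f(U)^2$.)

Let $I_u$ be $I$ with its edge at row $u$ deleted. Suppose $u$ lies on a cycle $C$ with $k\ge2$ rows. This deletion, followed by $\gamma(I_u,F)$, leads from $I$ to $I\oplus C$ in $k+1$ transitions. Apply the Cauchy–Schwarz inequality, average over the $k$ rows of $C$, and sum over $C$. We obtain
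$$\sum_C(f(I)-f(I\oplus C))^2\le\frac32\sum_u\Big((f(I)-f(I_u))^2+S(I_u,F)\Big).$$

The first terms on the right have total expectation at most $Q$, since $\omega(I)\le\omega(I_u)$. Given the partner $z$ of $u$ in $I$, the matching $I_u$ has law $\omega$ on $\mathcal N(u,z)$. By Lemma 9, the second terms have total expectation at most $4Q$. The variance is therefore at most $\frac12\cdot\frac32\cdot5Q\le4Q$. □

*Proof of Theorem 2.* Let $\bar f$ be the mean of $f$ on $\mathcal P$. For $I$ drawn from $\mathcal N(u,z)$, Lemmas 9 and 10 give
$$\mathbf E\,(f(I)-\bar f)^2\le2n\,\mathbf E\,S(I,F)+2\,\mathbf E\,(f(I')-\bar f)^2\le8nQ_u+8Q.$$
The sum of these bounds over $u$ and $z$ is at most $16n^2Q$.

Write $\alpha=\lambda(\mathcal P)/w(\Omega)$. For weights within a factor 2 of ideal,
$$\mathrm{Var}_\pi f\le\alpha\,(4\beta Q+32n^2Q)\le36\alpha n^2Q,\qquad\mathcal E(f)\ge\frac{\alpha Q}{8n}.$$
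Hence $\tau_{\rm rel}\le288n^3$.

For the lower bound, let $G$ be the cycle of length $2n$. Let $f$ be the distance between the holes in $G$, with $f=0$ on $\mathcal P$. The near-perfect blocks are equally likely and have total probability at least $1/2$, so $\mathrm{Var}_\pi f=\Omega(n^2)$.

Every block contains a matching of $G$. As in (4), the matchings with a non-edge therefore have exponentially small probability. A transition between matchings of $G$ changes $f$ by at most 2. It has a near-perfect endpoint, from which $O(1)$ such transitions are proposed, each with probability $O(1/n)$. Thus $\mathcal E(f)=O(1/n)$, and $\tau_{\rm rel}=\Omega(n^3)$. □

## 7 Discussion

The expectation expressed in [1] has two answers. From a warm start the chain mixes in $O(n^3)$ steps. From a worst-case perfect matching of the input graph, the exponent remains 4, so no sharper analysis can remove the cost of initialization. Theorem 1 does not bound the running time of algorithms that arrange warm starts, as those of [1, 3, 4] do.

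A factor $2^{O(\sqrt{\log n})}$ separates our lower bound from the upper bound $O(n^4\log n)$. It comes from balancing the size $q$ of a site against the number of moves prescribed in Section 4. A finer analysis with $q$ constant might reduce it to a power of $\log n$. Our proof also uses the symmetry of the ideal weights within each site. We have not shown that this graph is slow for every choice of weights within a factor 2 of ideal.
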